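# Instance-Optimal Query Complexity of PCA in the Deformed Wigner Model via Blaschke Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $1+o(1)$, how many adaptive matrix-vector queries are needed to find the outlier eigenspace of a deformed Wigner matrix $M=W+U\Lambda U^\top\in\mathbb R^{d\times d}$. The supercritical spikes $\lambda_1,\dots,\lambda_r$ may have arbitrary signs, multiplicities and spacings, and $r$ may be as large as $d^{1-c}$. The answer is
$$
\max_{i}\ \frac1{\log|\lambda_i|}\sum_{j=1}^r\log\min\left\{\left|\frac{\lambda_i\lambda_j-1}{\lambda_i-\lambda_j}\right|,\ \sqrt{\frac dr}\right\}.
$$
Below this threshold every randomized algorithm fails, even if it knows $\Lambda$. Above it, the Lanczos method with one random starting vector succeeds without knowing $\Lambda$. Simchowitz, El Alaoui and Recht found the order of growth when all spikes are equal. Our formula shows that the slowdown of single-vector Krylov methods on clustered eigenvalues is a cost that every algorithm pays. For $r=d^{o(1)}$ we also determine the cost of finding any $k$ outlier directions, and the cost of succeeding with probability $\exp(-d^s)$. Lanczos is optimal for these problems too.

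The lower bound has two steps. We first show that the overlaps between the queries and $U$ obey a matrix growth inequality with sharp constant. We then show that, under this inequality, each query increases a certain ratio of determinants by a bounded factor. The two determinants differ by a Blaschke factor in $\Lambda$. The upper bound truncates the corresponding Blaschke product to a polynomial.

## 1 Introduction

Iterative eigensolvers read their input through matrix-vector products, and the number of products is the usual measure of their cost. Simchowitz, El Alaoui and Recht [SER18] proved that approximating a top $r$-dimensional eigenspace takes $\Omega(r\log d/\sqrt{\mathrm{gap}})$ products in the worst case. Block Krylov iteration attains this rate [MM15].

Their hard instance is a Wigner matrix with $r$ planted spikes of identical strength, and the equality matters. If the spikes are well separated, a single Krylov sequence amplifies all of them at once. As they move together, that sequence slows down. One might hope to avoid the slowdown by adding starting vectors, deflating, or mixing several sequences adaptively.

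We show that none of this helps, for any arrangement of the spikes, even in the leading constant. The right distance between spikes is
$$
\rho(\lambda,\mu):=\left|\frac{\lambda-\mu}{\lambda\mu-1}\right|,\qquad |\lambda|,|\mu|>1,
$$
the pseudo-hyperbolic distance between $1/\lambda$ and $1/\mu$ in the unit disk.

**Theorem 1 (Main Theorem).** *Fix $c_0,\epsilon\in(0,1)$. Let $M$ be a deformed Wigner matrix with $r\le d^{1-c_0}$ spikes satisfying $1+d^{-o(1)}\le|\lambda_i|\le d^{o(1)}$, and put*
$$
T^*:=\max_{i}\frac1{\log|\lambda_i|}\sum_{j=1}^r\log\frac1{\max\{\rho(\lambda_i,\lambda_j),\sqrt{r/d}\}}.
$$
*There is $c>0$ such that single-vector Lanczos with $\lceil(1+\epsilon)T^*\rceil$ queries finds the top $r$-dimensional singular subspace to error $d^{-c}$, with probability $1-o(1)$. Every algorithm with at most $(1-\epsilon)T^*$ queries does so with probability $o(1)$.*

The term $j=i$ is the cost of lifting spike $i$ out of the noise, and each other term is the cost of separating it from spike $j$. Each query pays off $\log|\lambda_i|$ of this total, for all $i$ simultaneously. The product $\prod_{j\ne i}\rho(\lambda_i,\lambda_j)$ is the separation quantity in Carleson's interpolation theorem [Car58]. Theorem 2.2 gives a stronger statement, which rules out much weaker forms of recovery.

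**New Techniques.** Let $G_t$ be the $r\times r$ Gram matrix of the projections of the planted vectors onto the first $t$ queries. The argument of [SER18] follows $\det(G_t+\Delta I)$. With unequal spikes, one query can multiply this determinant by about $\prod_j\lambda_j^2$, however the spikes are spaced. We instead fix a point $w$, let $B$ be the diagonal matrix of signed distances $\pm\rho(w,\lambda_j)$, and follow
$$
\frac{\det H_t}{\det(BH_tB+N)}.
$$
Here $H_t$ is a regularization of $G_t$ and $N$ is small. Growth along spikes far from $w$ affects both determinants and cancels. We prove that a query multiplies the ratio by at most $w^2$. The argument does not lose a constant factor per spike, so it stays sharp when $r\gg\log d$.

**Related Work.** The model, the reduction to estimating $U$, and the use of a determinant to exploit rank-one updates come from [SER18]. Later lower bounds use Wishart matrices [BHSW20, Z+26] or a reduction to block Krylov methods [CDLLN23, BN23]. They give worst-case rates up to constant or logarithmic factors, and do not track the spacings among the wanted eigenvalues. Our use of rotational invariance in Section 4 follows the idea of [CDLLN23]. For one spike, Zhang [Zha26] studies the degree threshold for estimators $q(M)g$ with $q$ a polynomial.

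On the algorithmic side, products over neighboring eigenvalues appear in the classical Lanczos bounds [Saa80], and Kuijlaars [Kui00] describes Lanczos convergence through potential theory. Meyer, Musco and Musco [MMM24] show that a single Krylov sequence reaches accuracy $\varepsilon$ after
$$
O\big(\varepsilon^{-1/2}(r\log(1/g_{\min})+\log(d/\varepsilon))\big) \tag{1.1}
$$
products, where $g_{\min}$ is the least relative gap among the top $r$ singular values. For other block sizes see [CEMMR25, SB26]. These works analyze particular algorithms. We know of no earlier lower bound for all adaptive algorithms that depends on the internal spacings. The algebra in Section 5 is related to the Möbius invariance of Stein equations, which is familiar from displacement structure [KS95, BT17].

## 2 Statement of Main Results

Write $\mathrm{Stief}(d,k)$ for the $d\times k$ matrices with orthonormal columns, $\sigma_j(\cdot)$ for the $j$-th largest singular value, and $\|\cdot\|$ for the Euclidean or operator norm.

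**Definition 2.1 (Query Model).** An algorithm with $T$ queries chooses $v_1,\dots,v_T\in\mathbb R^d$ in turn, receives each $Mv_t$ exactly, and outputs $\widehat V\in\mathrm{Stief}(d,k)$. Each choice is a measurable function of the earlier responses and a random seed.

**Example 2.1 (Lanczos).** Draw $g\sim\mathcal N(0,I_d)$. Using $T$ queries, compute an orthonormal basis $Q$ of $\mathrm{span}(g,Mg,\dots,M^{T-1}g)$ together with $MQ$. Output $Q$ times the top $k$ right singular vectors of $MQ$.

We write $W\sim\mathrm{GOE}(d)$ for a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/d$ on the diagonal and $1/d$ elsewhere.

**Definition 2.2 (Deformed Wigner Model).** Let $M=W+U\Lambda U^\top$, where $W\sim\mathrm{GOE}(d)$, the matrix $U$ is independent and uniform on $\mathrm{Stief}(d,r)$, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ is deterministic. Both $r$ and $\Lambda$ may depend on $d$. Throughout, $d\to\infty$ and
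$$
r\le d^{1-c_0},\qquad 1+\gamma\le|\lambda_i|\le1/\gamma,
$$
where $c_0>0$ is fixed and $\gamma=d^{-o(1)}$ is at most $1/2$.

Set
$$
\theta(\lambda):=\lambda+\lambda^{-1},\qquad \delta_0:=\sqrt{r/d},\qquad D:=\gamma^{-1}\log d=d^{o(1)}.
$$
Each spike creates an outlier near $\theta(\lambda_i)$. We also need the fact that the noise splits coincident spikes.

**Proposition 2.1 (Location and Separation of Outliers).** *There are deterministic $K=d^{o(1)}$ and $\kappa\in[1,1+K\delta_0]$ such that the following holds with probability $1-o(1)$. Exactly $r$ eigenvalues of $M$ lie outside $[-2\kappa,2\kappa]$. They can be written as $\kappa\theta(\mu_i)$ with $|\mu_i|>1$, where*

*(i) $|\mu_i-\lambda_i|\le K\delta_0$ for all $i$;*

*(ii) $\rho(\mu_i,\mu_j)\ge\delta_0/(Kr^3)$ for all $i\ne j$;*

*(iii) for each $i$, at most $r/D^3$ indices $j\ne i$ have $\rho(\mu_i,\mu_j)<\delta_0/K$.*

Since $|\theta(\lambda_i)|\ge2+2\gamma^2/3$, the level $2+\gamma^2/2$ separates the outliers from the bulk. We say that $\widehat V\in\mathrm{Stief}(d,k)$ **succeeds** if
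$$
\sigma_k(M\widehat V)\ge2+\gamma^2/2 .
$$
For $k=r$ this is a weak form of PCA. On the event of Proposition 2.1, it holds whenever the objective $\langle\widehat V,(M^2)^{1/2}\widehat V\rangle$ of [SER18] is within $\gamma^2/8$ of its maximum. Taking $k<r$ allows the algorithm to miss some directions.

For a resolution $\delta\in(0,1)$ and a set $S\subseteq[r]$, define
$$
\ell_{ij}(\delta):=\log\frac1{\max\{\rho(\lambda_i,\lambda_j),\delta\}},\qquad
\mathsf C(S,\delta):=\max_{i\in S}\frac{\sum_{j\in S}\ell_{ij}(\delta)}{\log|\lambda_i|},\qquad
\mathsf C_k(\delta):=\min_{|S|=k}\mathsf C(S,\delta).
$$

**Theorem 2.2.** *Suppose that $k=r$, or that $1\le k\le r=d^{o(1)}$. Fix $\epsilon\in(0,1)$ and let $c=c_0\epsilon/5$.*

*(a) For large $d$, every algorithm with at most $(1-\epsilon)\mathsf C_k(\delta_0)$ queries succeeds with probability at most $\exp(-d^c)$. The algorithm may depend on $\Lambda$.*

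*(b) Lanczos with $\lceil(1+\epsilon)\mathsf C_k(\delta_0)\rceil$ queries succeeds with probability $1-o(1)$. If $k=r$, then with probability $1-o(1)$ it also achieves $\|\Pi\widehat V\|_F\le d^{-c}$, where $\Pi$ projects onto the orthogonal complement of the top $r$ singular subspace.*

Theorem 1 follows from the case $k=r$. For $k<r$, finding some $k$ outlier directions costs as much as finding the cheapest $k$ spikes.

**Example 2.2 (One Cluster).** Let $r=d^{o(1)}$ and $\lambda_j=1+\gamma+jd^{-\alpha}$, with $\alpha>0$ fixed. The threshold is
$$
(1+o(1))\,\frac{\frac12+(k-1)\min\{\alpha,\frac12\}}{\log(1+\gamma)}\,\log d .
$$
For $\alpha<1/2$ we have $g_{\min}=d^{-\alpha+o(1)}$, and Ritz values of relative accuracy $\varepsilon\asymp\gamma^2$ imply success. So with $k=r$, every algorithm must pay both terms of (1.1).

**Example 2.3 (Spread Spikes).** Let $k=r\to\infty$, with the spikes equally spaced in a fixed interval $[a,b]\subset(1,\infty)$. The threshold is
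$$
(1+o(1))\max_{x\in[a,b]}\frac1{\log x}\left(\frac{\log d}2+\frac r{b-a}\int_a^b\log\frac{xy-1}{|x-y|}\,dy\right)=\Theta(r+\log d).
$$

**Example 2.4 (A Strong Spike as the Bottleneck).** Let $\Lambda=\mathrm{diag}(2,3,3)$. One, two and three directions cost asymptotically $\frac{\log d}{2\log3}$, $\frac{\log d}{2\log2}$ and $\frac{\log d}{\log3}$ queries. The cost of full recovery is set by the double spike, although the eigengap is set by the weak one.

Appendix A contains two further results. Theorem A.2 shows that success with probability $\exp(-d^s)$ has threshold $\mathsf C_k(d^{-(1-s)/2})$. Theorem A.3 treats the recovery of the largest outliers in the presence of smaller ones. We do not treat spikes polynomially close to $\pm1$, or $k<r$ with $r$ polynomial in $d$.

## 3 Proof Roadmap

### 3.1 Notation

The letter $C$ denotes universal constants, and asymptotic estimates hold for large $d$, uniformly in the indices. We abbreviate $\rho_{ij}=\rho(\lambda_i,\lambda_j)$. The function $\rho$ is a metric, and the Schwarz–Pick lemma gives $\rho(a\lambda,a\mu)\le\rho(\lambda,\mu)$ for $a\ge1$.

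We use two standard Gaussian bounds [DS01]. First,
$$
\Pr\big[\|\mathrm{GOE}(n)\|\ge2+t\big]\le2e^{-nt^2/4}. \tag{3.1}
$$
Second, an $n\times m$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt m+t$. If $n\ge m$, its least singular value is at least $\sqrt n-\sqrt m-t$. Each of these two bounds fails with probability at most $e^{-t^2/2}$.

From the definitions and $\log|\lambda_i|\ge\gamma/2$, for $\delta\ge\delta_0$ and $a\in(0,1]$,
$$
\mathsf C_k(\delta)\le rD,\qquad \mathsf C_k(\delta^a)\ge a\,\mathsf C_k(\delta). \tag{3.2}
$$
The next lemma lets us ignore errors of size $\delta d^{o(1)}$.

**Lemma 3.1.** *Let $\delta\le d^{-\Omega(1)}$ and $1\le K=d^{o(1)}$. Then $\ell_{ij}(\delta)\ge\gamma^2/8$, and both*
$$
\log\frac1{\rho_{ij}+K\delta}\qquad\text{and}\qquad\log\frac1{\max\{\rho_{ij}-K\delta,\ \delta/K\}}
$$
*equal $(1+o(1))\ell_{ij}(\delta)$.*

*Proof.* We have
$$
1-\rho_{ij}^2=\frac{(\lambda_i^2-1)(\lambda_j^2-1)}{(\lambda_i\lambda_j-1)^2}\ge\frac{(1-\lambda_i^{-2})(1-\lambda_j^{-2})}4\ge\frac{\gamma^2}4,
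$$
which gives the first claim. If $\rho_{ij}\ge KD^3\delta$, the three logarithms differ by $O(D^{-3})=o(\gamma^2)$. Otherwise all three are $(1+o(1))\log(1/\delta)$. ∎

### 3.2 Reduction to Estimating a Subset of the Spikes

Let $\widehat G:=U^\top\widehat V\widehat V^\top U$. A successful output must overlap with all directions in the span of some $k$ columns of $U$.

**Lemma 3.2.** *Suppose that $\|W\|\le2+\gamma^2/6$ and that $\widehat V$ succeeds. Then some $S\subseteq[r]$ of size $k$ satisfies*
$$
\widehat G_{SS}\succeq\frac{\gamma^6}{9(1+k(r-k))}\,I .
$$

*Proof.* For unit $v$ we have $\|Mv\|\le\|W\|+\gamma^{-1}\|U^\top v\|$. Hence $X:=U^\top\widehat V$ has $\sigma_k(X)\ge\gamma^3/3$.

We apply the maximal volume principle [GTZ97]. Choose $k$ rows $S$ maximizing $|\det X_S|$. By Cramer's rule, the entries of $XX_S^{-1}$ have modulus at most one, and its rows in $S$ form the identity. So $\|XX_S^{-1}\|^2\le1+k(r-k)$. Finally, $\sigma_k(X)\le\|XX_S^{-1}\|\,\sigma_k(X_S)$ and $\widehat G_{SS}=X_SX_S^\top$. ∎

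### 3.3 Lower Bounding the Estimation Problem

By Gram–Schmidt and padding, we may assume that the algorithm makes exactly $T$ orthonormal queries. Put
$$
V_t:=[v_1|\cdots|v_t],\qquad G_t:=U^\top V_tV_t^\top U,\qquad G_0:=0.
$$
Each increment $G_{t+1}-G_t$ is positive semidefinite of rank at most one. The probabilistic part of the lower bound is the following inequality, proved in Section 4.

**Proposition 3.3 (One-Step Growth).** *Let $u\ge1$ and $\eta\in(0,1)$, and suppose that $\xi:=5\sqrt{(T+r+u)/d}\le\eta/4$. Put $L=(1+\eta)\Lambda$ and $\Delta=4\xi^2/\eta$. With probability at least $1-e^{-u}$,*
$$
G_{t+1}\preceq LG_tL+\Delta I\quad(0\le t<T),\qquad \widehat G\preceq LG_TL+\Delta I .
$$

Since $L$ is diagonal, these inequalities pass to every principal submatrix. The rest of the argument is deterministic, and is proved in Section 5.

**Theorem 3.4 (Cost of Rank-One Growth).** *Let $L=\mathrm{diag}(l_1,\dots,l_k)$ be real with all $|l_j|>1$, and let $\Delta,\omega>0$. Suppose that $G_0=0$, that*
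$$
G_{t+1}=G_t+a_ta_t^\top\preceq LG_tL+\Delta I\qquad(0\le t<T)
$$
*for some vectors $a_t\in\mathbb R^k$, and that $G_T\succeq\omega I$. Then for every real $w$ with $|w|>1$ and every $\eta\in(0,1)$,*
$$
2T\log|w|\ \ge\ \sum_{j=1}^k\log\frac{1-\eta}{\rho(w,l_j)^2+\Delta/\big(\eta\omega(l_j^2-1)\big)} .
$$

### 3.4 The Matching Upper Bound

The next proposition, proved in Section 6, holds for every symmetric matrix. The set $Z$ of unwanted outliers is empty except in Theorem A.3.

**Proposition 3.5 (Blaschke Filters).** *Let $A$ be symmetric, and let $S,Z$ be disjoint index sets with $|S|=k$. For $j\in S\cup Z$, let $\psi_j$ be orthonormal eigenvectors of $A$ with eigenvalues $\theta(\mu_j)$, where $|\mu_j|\ge1+\gamma/2$. Let $\Pi$ project onto the span of $\{\psi_j\}_{j\in Z}$ and all eigenvectors with eigenvalue in $[-2,2]$. Let $n\ge1$, $\tau\in(0,1)$ and $g\ne0$, and suppose that every $i\in S$ satisfies*
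$$
|\mu_i|^n\,\frac{|\langle\psi_i,g\rangle|}{\|g\|}\prod_{j\in(S\cup Z)\setminus\{i\}}\rho(\mu_i,\mu_j)\ \ge\ \frac6\tau\sqrt{\frac{kn}\gamma}. \tag{3.3}
$$
*Then $\mathrm{span}(g,Ag,\dots,A^ng)$ contains a $k$-dimensional subspace on which $\|\Pi x\|\le\tau\|x\|$.*

Appendix A combines these statements to prove Theorem 2.2.

## 4 Proof of Proposition 3.3

We construct the joint law of $(U,V_T,\widehat V)$ so that the inequalities follow from two bounds on a single Gaussian matrix.

### 4.1 Passing to Independent Noise

Let $P_t=I-V_tV_t^\top$. By symmetry of $M$, the earlier responses determine $V_{t-1}^\top Mv_t$. The new information at step $t$ is therefore $P_{t-1}Mv_t$.

Given $U$, the algorithm is an adaptive query algorithm for $W$. Conditionally on $U$ and the past,
$$
P_{t-1}Wv_t\sim\mathcal N\big(0,(P_{t-1}+v_tv_t^\top)/d\big),
$$
because the unqueried block of a GOE matrix is independent of the queried columns [SER18, Lemma 3.4]. So the response can be simulated from
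$$
y_t=U\Lambda U^\top v_t+g_t,\qquad g_t\sim\mathcal N(0,I_d/d)\ \text{independent}.
$$
To do so, apply $P_{t-1}$ and add an independent $\mathcal N(0,1/d)$ multiple of $v_t$. It suffices to treat randomized algorithms that observe $y_t$.

### 4.2 Sampling the Rotation Lazily

Write $U=O^\top E$, where $O$ is Haar orthogonal and $E$ consists of the first $r$ coordinate vectors. Write $g_t=O^\top\tilde g_t$, with the $\tilde g_t$ independent $\mathcal N(0,I_d/d)$ vectors that are independent of $O$. Step $t$ computes $Ov_t$, forms
$$
\tilde y_t=E\Lambda E^\top Ov_t+\tilde g_t,
$$
and returns $y_t=O^\top\tilde y_t$. At the end we also apply $O$ to the $k$ columns of $\widehat V$.

Thus $O$ is accessed only through adaptively chosen products with $O$ and $O^\top$. At any time, these products determine $O$ on a subspace $\mathcal K$. By induction and invariance of Haar measure, the restriction of $O$ to $\mathcal K^\perp$ is conditionally a uniform isometry onto $(O\mathcal K)^\perp$.

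For a new product $Ov$, the component orthogonal to $O\mathcal K$ therefore has a uniformly random direction. We generate this direction by projecting a fresh vector $h\sim\mathcal N(0,I_d/d)$, so that $Ov\in O\mathcal K+\mathbb Rh$. By induction,
$$
\begin{aligned}
\mathrm{range}(OV_{t+1})&\subseteq\mathrm{span}(\tilde y_1,\dots,\tilde y_t,h_1,\dots,h_{t+1}),\\
\mathrm{range}(O\widehat V)&\subseteq\mathrm{span}(\tilde y_1,\dots,\tilde y_T,h_1,\dots,h_{T+k}).
\end{aligned} \tag{4.1}
$$

### 4.3 Concluding the Proof

Let $\Gamma$ be the $d\times(2T+k)$ matrix with columns $\tilde g_t$ and $h_j$. Its entries are independent $\mathcal N(0,1/d)$ variables. Let $\Gamma_1$ be its first $r$ rows and $\Gamma_2$ the rest. The Gaussian bounds of Section 3.1, with $t=2\sqrt u$, show that with probability at least $1-2e^{-2u}\ge1-e^{-u}$,
$$
\|\Gamma_1\|\le\xi,\qquad\sigma_{\min}(\Gamma_2)\ge1-\xi .
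$$

Work on this event, and let $x$ be a unit vector in $\mathrm{range}(OV_{t+1})$. By (4.1),
$$
x=E\Lambda U^\top V_t\,b+\Gamma\bar b,
$$
where $\bar b$ lists all the coefficients and $b$ lists those of $\tilde y_1,\dots,\tilde y_t$. The last $d-r$ coordinates give $\|b\|\le\|\bar b\|\le(1-\xi)^{-1}$. Hence, for every $e\in\mathbb R^r$,
$$
|e^\top E^\top x|\le\frac{\sqrt{e^\top\Lambda G_t\Lambda e}+\xi\|e\|}{1-\xi}.
$$

The supremum of the left side over $x$ is $\sqrt{e^\top G_{t+1}e}$. Square both sides, and use $(p+q)^2\le(1+\eta)p^2+(1+\eta^{-1})q^2$ and $(1-\xi)^{-2}\le1+\eta$. This gives
$$
e^\top G_{t+1}e\le(1+\eta)^2e^\top\Lambda G_t\Lambda e+\frac{4\xi^2}\eta\|e\|^2 .
$$
The second line of (4.1) gives the bound on $\widehat G$ in the same way. ∎

## 5 Proof of Theorem 3.4

By continuity we may assume that $w$ is not an entry of $L$. We use the following identity, valid in any real inner product space:
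$$
\|wp-q\|^2-\|p-wq\|^2=(w^2-1)\big(\|p\|^2-\|q\|^2\big). \tag{5.1}
$$

Put $\nu=(1-\eta)\Delta/\eta$ and $H_t=G_t+(\Delta/\eta)(L^2-I)^{-1}$. Then $H_t\succ0$, and the hypothesis becomes
$$
H_t+a_ta_t^\top+\nu I\preceq LH_tL. \tag{5.2}
$$
Define the diagonal matrices
$$
B=(L-wI)(wL-I)^{-1},\qquad N=\nu(w^2-1)(wL-I)^{-2},\qquad R=B^{-1}NB^{-1}.
$$
We have $|B_{jj}|=\rho(w,l_j)$. Applying (5.1) to $p=l_j$ and $q=1$ gives
$$
N=\nu(I-B^2)(L^2-I)^{-1}. \tag{5.3}
$$
For $H\succ0$, our potential is
$$
\Psi(H):=\frac{\det H}{\det(BHB+N)}=\frac{\det H}{\det(B)^2\det(H+R)} .
$$
It is nondecreasing in the semidefinite order, since $\det(H+R)/\det H=\det(I+R^{1/2}H^{-1}R^{1/2})$.

**Lemma 5.1.** *If $H\succ0$ and $H+aa^\top+\nu I\preceq LHL$, then $\Psi(H+aa^\top)\le w^2\,\Psi(H)$.*

By (5.2) and the lemma, $\Psi(H_T)\le w^{2T}\Psi(H_0)$. By (5.3),
$$
\Psi(H_0)=\prod_j\frac1{B_{jj}^2+(1-\eta)(1-B_{jj}^2)}\le(1-\eta)^{-k}.
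$$
By monotonicity and (5.3),
$$
\Psi(H_T)\ge\Psi(\omega I)=\prod_j\frac1{B_{jj}^2+N_{jj}/\omega}\ge\prod_j\frac1{\rho(w,l_j)^2+\Delta/(\eta\omega(l_j^2-1))}.
$$
Taking logarithms proves the theorem. ∎

### 5.1 Proof of Lemma 5.1

For $X\succ0$, let
$$
\phi(X):=\frac1{1+a^\top X^{-1}a}=\min_x\big\{(1-a^\top x)^2+x^\top Xx\big\}.
$$
The matrix determinant lemma gives $\Psi(H+aa^\top)/\Psi(H)=\phi(H+R)/\phi(H)$. Let $x$ attain $\phi(H)$, and set
$$
z=(wL-I)^{-1}x,\qquad y=wBx=w(L-wI)z .
$$
We use $y$ as a test vector for $\phi(H+R)$.

Apply (5.1) to $p=Lz$ and $q=z$, in the inner product defined by $H$:
$$
x^\top Hx-w^{-2}y^\top Hy=(w^2-1)\,z^\top(LHL-H)z .
$$
Apply it again to the scalars $p=a^\top Lz-1/w$ and $q=a^\top z$, and drop the term $p^2$:
$$
(1-a^\top x)^2-w^{-2}(1-a^\top y)^2\ge-(w^2-1)(a^\top z)^2 .
$$
Adding the two relations and using the hypothesis,
$$
\phi(H)-w^{-2}\big[(1-a^\top y)^2+y^\top Hy\big]\ \ge\ \nu(w^2-1)\|z\|^2=x^\top Nx=w^{-2}y^\top Ry .
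$$
Therefore $w^2\phi(H)\ge(1-a^\top y)^2+y^\top(H+R)y\ge\phi(H+R)$. ∎

## 6 Proof of Proposition 3.5

Put $z_j=1/\mu_j$. For $i\in S$, expand the Blaschke product
$$
b_i(z):=\prod_{j\in(S\cup Z)\setminus\{i\}}\frac{z-z_j}{1-z_jz}=\sum_{m\ge0}c_mz^m .
$$
Its coefficients are real, and $\sum_mc_m^2=1$ because $|b_i|=1$ on the unit circle. Since $z^m+z^{-m}$ is a polynomial of degree $m$ in $z+1/z$, the formula
$$
p_i(z+1/z):=c_n+\sum_{m=1}^nc_{n-m}(z^m+z^{-m})
$$
defines a real polynomial of degree at most $n$.

Set $\beta=3\sqrt{n/\gamma}$. Taking $|z|=1$ and applying Cauchy–Schwarz gives $|p_i|\le2\sqrt{n+1}\le\beta$ on $[-2,2]$. For $z=z_j$ we have $1-z^2\ge\gamma/2$, so
$$
\big|p_i(z+1/z)-z^{-n}b_i(z)\big|=\Big|\sum_{m=1}^nc_{n-m}z^m-\sum_{m\ge1}c_{n+m}z^m\Big|\le\sqrt{\frac2{1-z^2}}\le\beta .
$$
Moreover, $b_i(z_j)=0$ for $j\ne i$, and $|b_i(z_i)|=\prod_{j\ne i}\rho(\mu_i,\mu_j)$.

Define
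$$
\alpha_i=\mu_i^n\,b_i(z_i)\langle\psi_i,g\rangle,\qquad x_i=p_i(A)g/\alpha_i,\qquad \Pi'=\Pi+\sum_{j\in S}\psi_j\psi_j^\top .
$$
The bounds above and (3.3) give
$$
\|\Pi'x_i-\psi_i\|\le\frac{\beta\|g\|}{|\alpha_i|}\le\frac\tau{2\sqrt k}.
$$
For $x=\sum_{i\in S}e_ix_i$, it follows that $\|\Pi x\|\le\tau\|e\|/2$ and $\|x\|\ge\|\Pi'x\|\ge\|e\|/2$. So the $x_i$ span the required subspace. ∎

## 7 Spectrum of the Deformed Wigner Model

We now prove Proposition 2.1. The outliers are located by the usual resolvent argument [BN11, SER18]. Their separation comes from the block of $W$ on the planted subspace. We use three published results.

- **Rigidity** [EYY12]. With probability $1-o(1)$, every eigenvalue of $\mathrm{GOE}(n)$ is within $n^{-0.6}$ of the corresponding quantile of the semicircle law.
- **Quadratic forms** [LM00]. Let $X$ be a definite matrix of size at most $d$, let $y\sim\mathcal N(0,I/d)$, and let $t\le d$. Then $|y^\top Xy-\mathrm{tr}X/d|\le4\|X\|\sqrt{t/d}$ with probability at least $1-2e^{-t}$.
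- **Minami estimate** [APSSS17]. For every fixed symmetric $n\times n$ matrix $X$, every interval $J$ and every $m\ge1$, the matrix $X+\mathrm{GOE}(n)$ has at least $m$ eigenvalues in $J$ with probability at most $(Cn|J|)^m/m!$.

### 7.1 Location

By rotational invariance, take $U$ to be the first $r$ coordinate vectors, and split $W$ into blocks accordingly. The blocks $W_{11},W_{12},W_{22}$ are independent, with
$$
W_{11}\sim\delta_0\,\mathrm{GOE}(r),\qquad W_{22}\sim\sqrt{1-r/d}\ \mathrm{GOE}(d-r).
$$
For $x$ in $\mathcal I:=\{2+\gamma^2/4\le|x|\le4/\gamma\}$, define
$$
\Sigma(x)=W_{12}(xI-W_{22})^{-1}W_{21},\qquad F(x)=\Lambda+W_{11}+\Sigma(x)-xI .
$$
Let $\mathfrak s$ be the Stieltjes transform of the semicircle law, normalized so that $\mathfrak s(\theta(\mu))=1/\mu$ for $|\mu|>1$. Let $\mathcal E$ be the event
$$
\|W_{22}\|\le2+\gamma^2/8,\qquad\|W_{12}\|\le3,\qquad\sup_{x\in\mathcal I}\|\Sigma(x)-\mathfrak s(x)I\|\le D^3\delta_0 .
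$$
This event is independent of $W_{11}$.

We claim that $\Pr[\mathcal E]=1-o(1)$. The first two conditions follow from (3.1). They make $\Sigma$ and $F$ both $D^5$-Lipschitz on each component of $\mathcal I$, and the same is true of $\mathfrak s$. By rigidity, uniformly on $\mathcal I$,
$$
\big|d^{-1}\mathrm{tr}(xI-W_{22})^{-1}-\mathfrak s(x)\big|\le C\gamma^{-4}(d^{-0.6}+r/d)\le\delta_0 .
$$
Now condition on $W_{22}$, and apply the quadratic form bound to $y=W_{21}e$ with $t=3r+2\log d$. Take a union bound over $e$ in a $\frac14$-net of the unit sphere of $\mathbb R^r$, of size at most $9^r$, and over $x$ in a grid of spacing $1/d$. This bounds the supremum by
$$
C\gamma^{-2}\sqrt{(r+\log d)/d}+\delta_0+2D^5/d\le D^3\delta_0,
$$
which proves the claim.

Set $\kappa=1+D\delta_0$. By (3.1), we may also assume that $\|W_{11}\|\le D\delta_0$ and $\|W\|\le2\kappa$. Then, whenever $|\mu|>1$ and $\theta(\mu)\in\mathcal I$,
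$$
\|F(\theta(\mu))-(\Lambda-\mu I)\|\le2D^3\delta_0. \tag{7.1}
$$

The matrix $F(x)$ is a Schur complement of $M-xI$. For positive $x\in\mathcal I$, the number of eigenvalues of $M$ above $x$ therefore equals the number of positive eigenvalues of $F(x)$. For negative $x$, the number below $x$ equals the number of negative eigenvalues of $F(x)$. In both cases the two matrices have equal nullity.

Apply this count and (7.1) at $\mu=\lambda_i\pm3D^3\delta_0$. Matching the spikes in order with the extreme eigenvalues $\hat\theta_i$ of $M$, we obtain
$$
|\hat\theta_i-\theta(\lambda_i)|\le3D^3\delta_0. \tag{7.2}
$$
By interlacing, the other $d-r$ eigenvalues have modulus at most $\|W\|\le2\kappa$.

Define $\mu_i$ by $\hat\theta_i=\kappa\theta(\mu_i)$ and $|\mu_i|>1$. The inverse of $\theta$ has derivative at most $C/\gamma$ on $\mathcal I$, so $|\mu_i-\lambda_i|\le D^5\delta_0$. This proves (i). We also record that
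$$
|\hat\theta_i-\hat\theta_j|\le2\kappa|\mu_i-\mu_j|\le D^3\rho(\mu_i,\mu_j). \tag{7.3}
$$

### 7.2 Separation

Suppose that $\mathcal E$ holds and that a fixed interval $[x,x+h]\subset\mathcal I$ contains $m$ eigenvalues of $M$. By the count above, $m$ of the ordered eigenvalues of $F$ vanish somewhere on that interval. So $F(x)$ has $m$ eigenvalues in $[-D^5h,D^5h]$.

Given $W_{12}$ and $W_{22}$, the matrix $F(x)$ is a fixed matrix plus $\delta_0\,\mathrm{GOE}(r)$. The Minami estimate bounds the probability of this event by
$$
(D^6hr/\delta_0)^m/m!\,. \tag{7.4}
$$

For $h\le\delta_0$, choose a deterministic family of at most $rD^4\delta_0/h$ intervals of length $h$ in $\mathcal I$ with the following property. Every interval of length $h/2$ that meets one of the windows (7.2) lies inside a member of the family. We take two union bounds over such families.

First let $m=2$ and $h=\delta_0/(r^3D^{17})$. The total probability is at most $r^3D^{16}h/\delta_0=1/D$. So, with probability $1-o(1)$, all outliers are more than $h/2$ apart. By (7.3),
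$$
\rho(\mu_i,\mu_j)\ge\frac{\delta_0}{2r^3D^{20}}\qquad(i\ne j).
$$
With $K=D^{33}$, this proves (ii). It also proves (iii) when $r<D^4$, since there are then no exceptional indices.

Next suppose that $r\ge D^4$, and let $h=\delta_0/D^{10}$ and $m=\lceil r/D^3\rceil\ge\log d$. Then (7.4) is at most $(e/D)^m\le d^{-10}$, and the family has at most $rD^{14}$ members. So, with probability $1-o(1)$, fewer than $m$ outliers lie within $h/4$ of any $\hat\theta_i$. By (7.3), this proves (iii). ∎

## Appendix A. Proof of Theorem 2.2 and Further Results

### A.1 Proof of Theorem 2.2(a)

We prove the lower bound at a general resolution.

**Theorem A.1.** *Suppose that $k=r$ or $r=d^{o(1)}$. Fix $\epsilon\in(0,1)$, and let $\delta_0\le\delta\le d^{-\Omega(1)}$. For large $d$, every algorithm with $T\le(1-\epsilon)\mathsf C_k(\delta)$ queries succeeds with probability at most $\exp(-\delta^2d)$.*

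*Proof.* Apply Proposition 3.3 with $u=2\delta^2d$ and $\eta=\gamma^2/\log d$. By (3.2), $T\le rD$. Hence $\xi\le\delta d^{o(1)}\le\eta/4$ and $\Delta\le\delta^2d^{o(1)}$. The conclusion of that proposition and the bound $\|W\|\le2+\gamma^2/6$ both hold, except with probability at most
$$
e^{-2\delta^2d}+2e^{-\gamma^4d/144}\le e^{-\delta^2d}.
$$

Suppose that both hold and that the algorithm succeeds. Our assumption on $k$ and $r$ gives $1+k(r-k)=d^{o(1)}$. So Lemma 3.2 provides a set $S$ of size $k$ with $\widehat G_{SS}\succeq d^{-o(1)}I$. Since $\widehat G\preceq LG_TL+\Delta I$ and $\|L\|\le2/\gamma$, it follows that $(G_T)_{SS}\succeq\omega I$ for a deterministic $\omega=d^{-o(1)}$.

Fix $i\in S$, and apply Theorem 3.4 to the matrices $(G_t)_{SS}$ with $w=(1+\eta)\lambda_i$. By Schwarz–Pick, $\rho(w,l_j)\le\rho_{ij}$. Therefore
$$
T\log\big((1+\eta)|\lambda_i|\big)\ \ge\ \sum_{j\in S}\log\frac{\sqrt{1-\eta}}{\rho_{ij}+\delta d^{o(1)}}\ \ge\ (1-o(1))\sum_{j\in S}\ell_{ij}(\delta).
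$$
The last step uses Lemma 3.1 and $\eta=o(\gamma^2)$. The left side is $(1+o(1))T\log|\lambda_i|$. Maximizing over $i\in S$ gives $T\ge(1-o(1))\mathsf C_k(\delta)$, a contradiction. ∎

For Theorem 2.2(a), apply this with $\epsilon/2$ and $\delta=\delta_0^{1-\epsilon/2}$. By (3.2), $(1-\epsilon)\mathsf C_k(\delta_0)\le(1-\epsilon/2)\mathsf C_k(\delta)$. Also $\delta^2d=r(d/r)^{\epsilon/2}\ge d^{c}$. ∎

### A.2 Proof of Theorem 2.2(b)

Let $S$ attain $\mathsf C_k(\delta_0)$, and put $\Phi_i=\sum_{j\in S}\ell_{ij}(\delta_0)$ for $i\in S$. The diagonal term and Lemma 3.1 give
$$
\Phi_i\ge\max\{(c_0/2)\log d,\ k\gamma^2/8\}.
$$
It follows that $\log(rD)=o(\Phi_i)$. Indeed, the first bound suffices if $r=d^{o(1)}$ or $r\le D^2$. In the remaining case $k=r>D^2$, and the second bound gives $\Phi_i\ge(\log d)^2/8$.

Work on the event of Proposition 2.1. We check (3.3) for $A=M/\kappa$, $Z=\emptyset$, $n=T-1$ and $\tau=d^{-c_0\epsilon/4}/\sqrt r$, taking its three factors in turn.

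*Amplification.* We have $\mathsf C_k(\delta_0)\ge c_0\log d/(2\log\gamma^{-1})\to\infty$. By (i), $\log|\mu_i|=(1+o(1))\log|\lambda_i|$. Hence
$$
n\log|\mu_i|\ge(1+\epsilon-o(1))\Phi_i .
$$

*Initial overlap.* With probability $1-o(1)$, we have $\|g\|\le2\sqrt d$ and $|\langle\psi_i,g\rangle|\ge1/(rD)$ for all $i\in S$. Then
$$
\log\frac{\|g\|}{|\langle\psi_i,g\rangle|}\le\ell_{ii}(\delta_0)+o(\Phi_i).
$$

*Separation.* By (i) and the triangle inequality, $\rho(\mu_i,\mu_j)\ge\rho_{ij}-\delta_0d^{o(1)}$. If $r=d^{o(1)}$, then (ii) and Lemma 3.1 give
$$
\log\frac1{\rho(\mu_i,\mu_j)}\le(1+o(1))\ell_{ij}(\delta_0)\qquad(j\ne i).
$$
If $k=r$, then (iii) gives the same bound for all but $r/D^3$ indices. By (ii), each exceptional index contributes at most $4\log d$, for a total of $o(r\gamma^2)=o(\Phi_i)$.

So the logarithm of the left side of (3.3) is at least $(\epsilon-o(1))\Phi_i$. Since $n\le2rD$, the logarithm of the right side is at most $(\epsilon/2+o(1))\Phi_i$. Proposition 3.5 applies, and the Courant–Fischer theorem gives
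$$
\sigma_k(M\widehat V)=\sigma_k(MQ)\ge\sqrt{1-\tau^2}\,\sigma_r(M)\ge2+\gamma^2/2 .
$$

Now let $k=r$. The projection $I-\Pi$ maps the subspace of Proposition 3.5 onto the outlier eigenspace, with singular values at least $\sqrt{1-\tau^2}$. Thus $\sigma_j(M\widehat V)^2\ge(1-\tau^2)\sigma_j(M)^2$ for all $j\le r$. Consequently,
$$
\big(\sigma_r(M)^2-\sigma_{r+1}(M)^2\big)\|\Pi\widehat V\|_F^2\ \le\ \sum_{j\le r}\sigma_j(M)^2-\|M\widehat V\|_F^2\ \le\ r\tau^2\|M\|^2 .
$$
The gap on the left is at least $\gamma^2$, and $\|M\|\le2/\gamma$. Hence $\|\Pi\widehat V\|_F\le2\gamma^{-2}d^{-c_0\epsilon/4}\le d^{-c}$. ∎

### A.3 The Optimal Success Probability Below the Threshold

The main theorem of [SER18] bounds the success probability by $\exp(-d^{c})$ for some $c>0$. The next result gives the exact tradeoff between this exponent and the number of queries.

**Theorem A.2.** *Let $r=d^{o(1)}$, fix $s,\epsilon\in(0,1)$, and put $\delta=d^{-(1-s)/2}$. For large $d$, every algorithm with at most $(1-\epsilon)\mathsf C_k(\delta)$ queries succeeds with probability at most $\exp(-d^s)$. Lanczos with $\lceil(1+\epsilon)\mathsf C_k(\delta)\rceil$ queries succeeds with probability at least $\exp(-d^s)$.*

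*Proof.* The first claim is Theorem A.1. For the second, we change the law so that the noise spreads the spikes and the starting vector is favorable.

Order the spikes by increasing modulus, and set
$$
h=\frac\delta{r^2D},\qquad\lambda_i'=\lambda_i+\mathrm{sign}(\lambda_i)\,ih .
$$
Let $\mathbb P$ be the original law of $(M,g)$. Under $\mathbb Q$, let $M=W+U\Lambda'U^\top$, and given $M$ let
$$
g\sim\mathcal N\Big(h\sqrt d\sum_{i=1}^r\psi_i,\ I_d\Big).
$$
Here the $\psi_i$ are measurably chosen extreme eigenvectors of $M$, matched in order to the $\lambda_i'$. By the chain rule and data processing,
$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\tfrac d4\|\Lambda'-\Lambda\|_F^2+\tfrac12rh^2d\le d^s/D^2 .
$$

The $\lambda'_i$ are $h$-separated. Apply Proposition 2.1 to $\Lambda'$, with $\gamma/2$ in place of $\gamma$. Since $s>0$, it gives $|\mu_i-\lambda_i'|=o(h)$. So with $\mathbb Q$-probability $1-o(1)$, for all $i$ and all $j\ne i$,
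$$
\rho(\mu_i,\mu_j)\ge\max\{\rho_{ij}-\delta d^{o(1)},\ \delta d^{-o(1)}\},\qquad
\frac{|\langle\psi_i,g\rangle|}{\|g\|}\ge\frac h4=\delta d^{-o(1)} .
$$

Let $S$ attain $\mathsf C_k(\delta)$, and put $\Phi_i=\sum_{j\in S}\ell_{ij}(\delta)\ge\frac{1-s}2\log d$. By Lemma 3.1, the logarithm of the left side of (3.3) is at least $(\epsilon-o(1))\Phi_i$. So (3.3) holds with $\tau=d^{-(1-s)\epsilon/4}$. As in Section A.2, Lanczos succeeds with $\mathbb Q$-probability at least $1/2$.

If $p$ is its success probability under $\mathbb P$, data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\frac12\log(1/p)-\log2$. Hence $p\ge\frac14\exp(-2d^s/D^2)\ge\exp(-d^s)$. ∎

### A.4 Recovering Only the Largest Outliers

**Theorem A.3.** *Let $\gamma$ be fixed and $r=o(\log d)$. Fix a level $x\ge2+\gamma$ at distance at least $\gamma$ from every $|\theta(\lambda_i)|$. Let $J=\{i:|\theta(\lambda_i)|>x\}$, let $1\le k\le|J|$, and put*
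$$
T_x=\min_{S\subseteq J,\ |S|=k}\mathsf C(S,\delta_0).
$$
*Fix $\epsilon\in(0,1)$. The event $\sigma_k(M\widehat V)\ge x$ has probability $o(1)$ for every algorithm with at most $(1-\epsilon)T_x$ queries. It has probability $1-o(1)$ for Lanczos with $\lceil(1+\epsilon)T_x\rceil$ queries.*

In particular, with $k=|J|$, the smaller spikes do not affect the leading cost of top-$k$ PCA.

*Proof.* Let $U_J$ and $\Lambda_J$ be the parts of $U$ and $\Lambda$ indexed by $J$. By Proposition 2.1, or by (3.1) if $J=[r]$, the matrix $M-U_J\Lambda_JU_J^\top$ has norm at most $x-\gamma/2$ with probability $1-o(1)$. On that event, $\sigma_k(M\widehat V)\ge x$ forces $\sigma_k(U_J^\top\widehat V)\ge\gamma^2/2$. The maximal volume argument of Lemma 3.2 then gives a set $S\subseteq J$ of size $k$ with $\widehat G_{SS}\succeq d^{-o(1)}I$.

Now run the proof of Theorem A.1 with this set and $\delta=\delta_0^{1-\epsilon/2}$. Outside an event of probability $o(1)$, it gives $T\ge(1-\epsilon/2-o(1))T_x$. This proves the lower bound.

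For the upper bound, repeat Section A.2 with the minimizing set $S$ and with $Z=[r]\setminus J$. Each additional factor in (3.3) is bounded below by a constant depending only on $\gamma$. Together they change the logarithm by $O(r)=o(\log d)$, so (3.3) still holds. Therefore
$$
\sigma_k(MQ)\ge\sqrt{1-\tau^2}\,\min_{i\in J}|\kappa\theta(\mu_i)|\ge x .\qquad∎
$$
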